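# A Square-Root Barrier for Robust Stability Assessment of Lossless Power Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust stability certificate guarantees that a power grid converges from a given state to every equilibrium whose line angles are at most $\gamma$. This paper asks how close such a certificate can come to the largest valid $\gamma$. We consider lossless grids with identical buses and $\ell$ identical lines, started at rest with zero angles. The classical energy function always certifies $\gamma=1/(2\sqrt\ell)$. We prove that, for every fixed inertia and every $0<\epsilon<1/4$, it is NP-hard to distinguish grids whose true margin is at least $\ell^{-\epsilon}$ from grids whose margin is at most $\ell^{-1/2+\epsilon}$. The approximation exponent $1/2$ is therefore optimal among polynomial-time algorithms unless P = NP, and among efficiently checkable certificates unless NP = coNP. In our stable instances a few line angles can pass 90° and come back. For zero inertia this feature is essential: if all line angles must stay within 90°, a polynomial-time certificate attains the corresponding margin up to a factor $O(\ell^{1/3}\log\ell)$.

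## I. Introduction

### A. Motivation

Power injections change continually, and a stability certificate tied to one operating point soon expires. Vu and Turitsyn [1] proposed to certify a whole set of equilibria at once. Their problem (P1) takes a fault-cleared state and a number $\gamma$. It asks for a proof that the state converges to the equilibrium, whichever equilibrium with line angles at most $\gamma$ is in force. Their solution uses one quadratic Lyapunov function for the entire set.

The value of this framework depends on how large a $\gamma$ it can certify. We show below that, on $n$ generator buses started at rest with zero angles, the quadratic test never reaches $\pi/\sqrt n$. One may hope to remove this loss with richer Lyapunov functions or more off-line computation. This paper determines the worst-case exponent of the loss that remains after any such effort.

### B. Novelty

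All results concern the lossless model with identical buses, started at rest with zero angles.

The main result is a sharp approximation threshold for (P1). For $\ell$ identical lines, the energy function approximates the true margin within a factor $\pi\sqrt\ell$, and approximation within $\ell^{1/2-\epsilon}$ is NP-hard. The hardness holds for every fixed inertia. It also holds for a periodic square mesh with only $\ell^\epsilon$ additional buses and weak lines. It covers certificates of any form, however expensive to find, provided that they can be checked in polynomial time (assuming NP ≠ coNP).

The construction has two parts. A large mesh accumulates tiny line angles into large phase differences between a few ports. A small network attached to the ports can acquire a permanent loop flow exactly when a given graph has a large cut. This network is periodic in the port phases, so much larger disturbances do it no additional harm. That periodicity turns an exact NP-hard question into a gap of nearly $\sqrt\ell$.

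The second result shows where improvement is possible. Suppose that the inertia is zero, the lines are identical, and trajectories must keep all line angles within 90°. Then a polynomial-time certificate comes within $O(\ell^{1/3}\log\ell)$ of the best possible margin.

### C. Relevant Work

The closest work is [1] and its sequel [2], which uses the energy function to estimate the set of equilibria attracting a given state. Other certificates use input–output gains [3], the maximum frequency deviation [4], and exact convex computation of the critical energy [5]. Moment relaxations of the region of attraction are studied in [6]. We are not aware of an earlier inapproximability result for the margin in (P1).

It is NP-hard to decide whether a weighted Kuramoto network has a nonzero stable equilibrium [7], or whether a cubic vector field is asymptotically stable [8]. Hardness is also known for robustness margins of linear systems with structured uncertainty [9], [10]. These results do not bound the quality of certificates for (P1).

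We borrow several ideas. MAX-CUT was used for robustness questions in [9]. Loop flows are a familiar source of multistability [11]. Our tracking lemma is a quantitative form of the usual argument for slowly varying systems [12, Sec. 9.6]. The new certificate is a small-gain estimate in the spirit of [3], and its approximation guarantee is inspired by Meyers' higher integrability theorem [13].

Sections II and III give the model and the problems. Section IV presents the results, and Section V illustrates them. The longer proofs are in the Appendix.

## II. Network Model

The grid is a connected simple graph with $n$ buses and $\ell\ge2$ lines. Let $E\in\mathbb R^{\ell\times n}$ be its incidence matrix, and let $S=\operatorname{diag}(a_e)$ contain the line strengths $0<a_e\le1$. We use the model of [1], [14] with identical buses, scaled to have unit damping:
$$
m\ddot\delta+\dot\delta+E^TS\sin(E\delta)=E^TS\sin(E\delta^*),\qquad \delta(0)=0,\quad m\dot\delta(0)=0. \tag{1}
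$$
The right-hand side is the injection vector that makes $\delta^*$ an equilibrium. The buses are generators if $m>0$ and frequency-dependent loads if $m=0$. A grid is *uniform* if $S=I$.

Angles are real numbers. Write $y=E\delta$ and $y^*=E\delta^*$, and set
$$
\Delta(\gamma)=\{\delta^*:\|y^*\|_\infty\le\gamma\},\qquad \mathcal P=\{\delta:\|y\|_\infty\le\pi/2\},\qquad \psi(s)=s-\sin s .
$$
We assume $0\le m\le\bar m$ for an arbitrary fixed $\bar m$. The positive constants $c,C$ depend only on $\bar m$ and may change between occurrences.

**Linear gains.** For a network of unit lines, let $\Lambda=E^TE$ and consider
$$
m\ddot x+\dot x+\Lambda x=E^Tw \tag{2}
$$
with zero initial data. Let $\Gamma_2$ be the least constant such that $\|Ex(t)\|_2\le\Gamma_2\sup_{s\le t}\|w(s)\|_2$ always holds. Define $\Gamma_\infty$ likewise with the maximum norm. Let $R$ be the largest diagonal entry of $\Lambda^\dagger$. For $x$ of mean zero and any bus vector $J$, the Cauchy–Schwarz and triangle inequalities give
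$$
\|x\|_\infty\le\sqrt R\,\|Ex\|_2,\qquad \|E\Lambda^\dagger J\|_2\le\sqrt R\,\|J\|_1. \tag{3}
$$

## III. Robust Margin Problems

### A. Two Margins

The *stability margin* $\gamma_{\rm st}$ is the supremum of $\gamma<\pi/2$ such that $y(t)\to y^*$ for every $\delta^*\in\Delta(\gamma)$. It is the exact answer to (P1) for the initial state in (1).

The *confined margin* $\gamma_{\mathcal P}$ is the supremum of $\gamma<\pi/2$ such that the trajectory stays in $\mathcal P$ for every $\delta^*\in\Delta(\gamma)$. The certificates in [1], [2], [4], [5] all work by confining the trajectory to $\mathcal P$.

### B. Problem Formulation

We study two problems.

- **(Q1)** *Within what factor can $\gamma_{\rm st}$ be efficiently certified on every uniform grid?*
- **(Q2)** *Can $\gamma_{\mathcal P}$ be efficiently certified within a smaller factor?*

Hardness for our initial state also applies to (P1) with the initial state as part of the input.

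## IV. Limits of Robust Stability Certificates

### A. Energy and Quadratic Certificates

The first lemma is the classical energy argument; compare [2, Sec. III].

**Lemma 1.** *A solution of (1) that eventually stays in $\mathcal P$, with $\|y^*\|_\infty<\pi/2$, satisfies $y(t)\to y^*$. On every uniform grid,*
$$
\frac1{2\sqrt\ell}\le\gamma_{\mathcal P}\le\gamma_{\rm st}\le\frac\pi2 . \tag{4}
$$

*Proof:* The energy
$$
H=\frac m2\|\dot\delta\|_2^2+\sum_ea_e\int_{y_e^*}^{y_e}(\sin s-\sin y_e^*)\,ds
$$
satisfies $\dot H=-\|\dot\delta\|_2^2$. By LaSalle's principle in the variables $(y,m\dot\delta)$, the limit points are equilibria in $\mathcal P$. Such an equilibrium satisfies $(y-y^*)^TS(\sin y-\sin y^*)=0$, so $y=y^*$.

Now let $S=I$ and $\gamma=1/(2\sqrt\ell)$. Initially $H\le\ell\gamma^2/2=1/8$. On $\partial\mathcal P$ we have $H\ge\cos\gamma-(\pi/2-\gamma)\sin\gamma>1/3$, so the boundary is never reached. $\square$

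**Lemma 2.** *Let $V(x)=x^TPx$ with $P\succeq0$. If*
$$
V(-\delta^*)<V(\delta-\delta^*)\quad\text{for all }\delta^*\in\Delta(\gamma),\ \delta\in\partial\mathcal P, \tag{5}
$$
*where $\gamma<\pi/2$, then $\gamma<\pi/\sqrt n$.*

*Proof:* Take $\delta^*=\gamma\sigma/2$ with $\sigma\in\{\pm1\}^n$. Moving any one bus $j$ by at most $\pi/2$ in a suitable direction reaches $\partial\mathcal P$. Hence $\gamma^2\sigma^TP\sigma<\pi^2P_{jj}$. Averaging over $\sigma$ and $j$ gives $\gamma^2\operatorname{tr}P<\pi^2\operatorname{tr}P/n$. $\square$

**Remark 1.** For $m>0$, the test of [1, Theorem 2] implies (5), because states at rest on $\partial\mathcal P$ belong to its flow-out boundary. If the reference angle of $\delta^*$ is normalized, apply the lemma to the minimum of $V$ over uniform shifts.

### B. A Grid That Encodes MAX-CUT

Consider a graph on vertices $1,\dots,N$ with $M$ ordered pairs of adjacent vertices, and an integer $1\le k\le M/2$. Deciding whether some cut has at least $k$ edges is NP-complete [15]. We may add isolated vertices to make $N$ large. For a sufficiently large absolute integer $C_0$, put
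$$
A=C_0MN^2,\qquad T=16A^2,\qquad B=4TM,\qquad b=M-\frac{4k-2}{A^2}.
$$
Then $b\ge1$ and $Tb$ is an integer.

**The core.** There are $p=N+2$ ports, numbered $0,\dots,N+1$. Each will be a set of mesh buses. The core consists of the following parts.

- Each ordered adjacent pair $(u,v)$ has $T$ *gate* buses. Each of these has $BA$ lines to port $0$, $2B$ lines to port $u$, none to port $v$, and $B$ lines to every other port among $1,\dots,N$.
- One *output* bus $o$ has one line to every gate and $Tb$ lines to port $N+1$.
- A *tail*, which is a path of ten lines, joins port $0$ to $o$.

Let $q$ be the number of these lines. It is polynomial in $N$, and $q\ge16A^2M$.

Suppose that all buses of port $j$ have angle $z_j$, and let $\theta$ collect the core angles. Let $U(\theta,z)$ be minus the sum of the cosines of the $q$ line angles. When $z_0=0$, define
$$
Y_{uv}=A+\sum_{j=1}^Ne^{\mathrm iz_j}+e^{\mathrm iz_u}-e^{\mathrm iz_v},\qquad w_{uv}=\operatorname{Arg}Y_{uv},
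$$
$$
F=\sum_{(u,v)}e^{\mathrm iw_{uv}},\qquad Z=F+be^{\mathrm iz_{N+1}} .
$$
For general $z$, subtract $z_0$ from all angles first. A gate tends to align with $Y_{uv}$, and the output with $Z$.

Call $(z,\phi)$ *admissible* if $|Z(z)|\ge A^{-2}/2$ and $\phi\in[-3\pi,3\pi]$ is an argument of $Z(z)$.

**Lemma 3.**

*(a) We have $\operatorname{Re}F>0$ and $F(0)=M$. If no cut has $k$ or more edges, then $|F|\ge b+A^{-2}$ for all $z$. If $\sigma\in\{\pm1\}^N$ cuts at least $k$ edges, then $|F|\le b-A^{-2}$ when $z_0=0$ and $z_j=\pi\sigma_j/2$ for $1\le j\le N$.*

*(b) Each admissible pair determines a critical point $\Theta(z,\phi)$ of $U(\cdot,z)$, with Hessian at least $I/200$ and $\Theta(0,0)=0$. Its tail line angles are within $\pi/60$ of $\phi/10$. Along a $C^1$ admissible path, $\Theta$ is $C^1$ and $\|\dot\Theta\|_2\le Cq\|\dot z\|_\infty$.*

*Proof:* See Appendix A. $\square$

**The mesh.** The mesh $\mathcal M(L,r)$, with $L\ge3$, has bus set $\mathbb Z_L^2\times\{1,\dots,r\}$. Two buses are joined by a unit line when their positions in $\mathbb Z_L^2$ are nearest neighbors.

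**Lemma 4.** *A connected network of unit lines, with nonzero Laplacian eigenvalues in $[\lambda_{\min},\lambda_{\max}]$, has*
$$
\Gamma_2\le C\sqrt{1+m\lambda_{\max}}\,\bigl(1+\log(\lambda_{\max}/\lambda_{\min})\bigr).
$$
*For $\mathcal M(L,r)$,*
$$
\Gamma_2\le C\sqrt r\log L,\qquad \Gamma_\infty\le Cr^3\log L,\qquad R\le C r^{-1}\log L .
$$

*Proof:* See Appendix B. $\square$

**The full grid.** Choose a multiple $L$ of $p$, and one of two designs $(r,\eta)$:
$$
q^{120}\le L\le\exp(q^{1/3}),\qquad (r,\eta)=(q^{12},1)\ \text{ or }\ (1,q^{-6}). \tag{6}
$$
Port $j$ consists of the $q$ consecutive mesh buses $((jL/p,i),1)$, $1\le i\le q$. Core lines leading to that port end at distinct buses of this set. All core lines have strength $\eta$.

The first design is a uniform grid. The second is an ordinary periodic square mesh with a small, weak attachment. In both, $\eta/\sqrt r=q^{-6}$. The next two lemmas concern these grids with $N$ sufficiently large.

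**Lemma 5.** *Let $\delta^*\in\Delta(q^{-60})$. Let $(z(t),\phi(t))$ be a $C^1$ admissible path starting at $(0,0)$, with $\|\dot z\|_\infty\le q^{-9}$. Suppose that every bus of each port $j$ stays within $q^{-4}/2$ of $z_j(t)$. Then $\|\theta(t)-\Theta(z(t),\phi(t))\|_2\le Cq^{-2}$ for all $t$.*

*Proof:* See Appendix C. $\square$

**Lemma 6.** *Let $\delta^*\in\Delta(\gamma)$ with $0<\gamma\le q^{-60}$. Let $\hat\delta$ solve (1) on the mesh alone, with $\delta^*$ restricted to the mesh. Then, for all $t$,*
$$
\|E\hat\delta\|_\infty\le2q^{37}\gamma,\qquad \|\dot{\hat\delta}\|_\infty\le q^{-10}. \tag{7}
$$
*There is a scalar $C^1$ function $\bar\xi$ with $\bar\xi(0)=0$ such that, on the mesh buses of the full grid,*
$$
\|\delta-\hat\delta-\bar\xi\mathbf 1\|_\infty\le Cq^{-13/3},\qquad |\dot{\bar\xi}|\le2q/L^2. \tag{8}
$$

*Proof:* See Appendix D. $\square$

### C. Hardness of Robust Stability Assessment

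**Theorem 1.** *For $N$ sufficiently large in terms of $\bar m$, every grid in (6) has the following properties for all $m\in[0,\bar m]$.*

1. *If every cut has fewer than $k$ edges, then $\gamma_{\rm st}\ge q^{-60}$.*
2. *If some cut has at least $k$ edges, then $\gamma_{\rm st}\le q^{27}/L$.*
3. *In either case, $\gamma_{\mathcal P}\le q^{27}/L$.*

*Proof:* See Appendix E. $\square$

The bound in part 1 does not depend on the mesh size, while the bound in part 2 decreases as $1/L$. This gives the main result.

**Theorem 2.** *Fix $m\ge0$ and $0<\epsilon<1/4$. For model (1), it is NP-hard to distinguish uniform grids with*
$$
\gamma_{\rm st}\ge\ell^{-\epsilon}\qquad\text{from those with}\qquad\gamma_{\rm st}\le\ell^{-1/2+\epsilon}.
$$
*The same holds for a periodic square mesh of unit lines with at most $\ell^\epsilon$ additional buses and $\ell^\epsilon$ additional lines, the latter of a common strength at least $\ell^{-\epsilon}$.*

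*Under the Exponential Time Hypothesis [16], there is a constant $C$ such that no polynomial-time algorithm distinguishes uniform grids with $\gamma_{\rm st}\ge(\log\ell)^{-C}$ from those with $\gamma_{\rm st}\le\ell^{-1/2}(\log\ell)^C$.*

*Proof:* We have $\ell=2r^2L^2+q$, so $L^2\le\ell\le3q^{24}L^2$. Hence $q^{27}/L\le q^{40}\ell^{-1/2}$. Take $L=pq^d$ with a fixed integer $d\ge\max(120,30/\epsilon)$. For large $N$, condition (6) holds and $q^{60}\le\ell^\epsilon$. The grid is constructed in polynomial time, so Theorem 1 gives both NP-hardness claims.

Since MAX-CUT is NP-complete, the hypothesis gives a rational $a\in(0,1)$ for which MAX-CUT has no $2^{O(N^a)}$ algorithm. Take $L=p\,2^{\lceil N^a\rceil}$. For large $N$, condition (6) holds, $\ell=2^{O(N^a)}$, and $q^{60}\le(\log\ell)^C$. Theorem 1 applies again. $\square$

Together with (4), this answers (Q1): unless P = NP, the optimal approximation exponent is exactly $1/2$.

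**Remark 2.** Unlimited off-line computation does not improve the exponent. Consider any sound system of certificates of polynomial length that can be checked in polynomial time. Suppose that it certified some $\gamma>\ell^{-1/2+\epsilon}$ on every uniform grid with $\gamma_{\rm st}\ge\ell^{-\epsilon}$. Its certificates would then prove the absence of large cuts, which gives NP = coNP.

**Remark 3.** Parts 1 and 3 of Theorem 1 give an unconditional separation. There are arbitrarily large uniform grids with $\gamma_{\rm st}/\gamma_{\mathcal P}\ge\ell^{1/2-\epsilon}$. Even exact reachability analysis loses this factor if it is confined to $\mathcal P$.

**Remark 4.** The unstable instances retain a loop flow, so both theorems also hold if convergence is understood modulo $2\pi$. The uniform instances have maximum degree at most $\ell^\epsilon$. We do not claim hardness for bounded degree.

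### D. An Improved Certificate for Confined Trajectories

Consider a uniform grid with $m=0$. The linearization of (1) at zero angles has line angles $u(t)=(I-e^{-tEE^T})y^*$. Define its step gain
$$
G=\sup\{\|u(t)\|_\infty:\ t\ge0,\ \delta^*\in\Delta(1)\}.
$$
Since $u(t)\to y^*$ and $\|u(t)\|_2\le\|y^*\|_2$, we have $1\le G\le\sqrt\ell$.

**Theorem 3.** *For every uniform grid with $m=0$,*
$$
\frac{c}{(G^2\sqrt\ell)^{1/3}\sqrt{\log\ell}}\ \le\ \gamma_{\mathcal P}\ \le\ \frac{C\sqrt\ell\,\log\ell}{G^2}. \tag{9}
$$
*Consequently, one can compute in polynomial time a number $\gamma$ with $\gamma\le\gamma_{\mathcal P}\le C\gamma\,\ell^{1/3}\log\ell$.*

*Proof:* See Appendix F. $\square$

**Remark 5.** This answers (Q2) for $m=0$. Unless P = NP, the first claim of Theorem 2 fails for $\gamma_{\mathcal P}$ when $m=0$ and $\epsilon<1/12$. The excursions from $\mathcal P$ in our stable instances are therefore necessary for the exponent $1/2$.

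## V. Illustration

Consider a path of unit lines with $m=0$. The flow errors $f_e=\sin y_e-\sin y_e^*$ satisfy
$$
\dot f_e=\cos y_e\,(f_{e-1}-2f_e+f_{e+1}),\qquad f_0=f_{\ell+1}=0 .
$$
Inside $\mathcal P$, the maximum principle gives $|f_e|\le\sin\gamma$, so $|\sin y_e|\le2\sin\gamma$. Hence $\gamma_{\mathcal P}\ge\pi/6$ at every length.

By Lemma 2, the quadratic test (5) certifies less than $\pi/\sqrt n$. The linear maximum principle gives $G\le2$, so the general certificate (9) reaches $c\,n^{-1/6}/\sqrt{\log n}$. Thus large improvements are possible on particular networks. Theorem 2 excludes an improvement of the exponent that is guaranteed on all uniform grids.

## VI. Conclusions and Path Forward

For uniform lossless grids started at rest with zero angles, the robust stability margin of [1] has approximation exponent exactly $1/2$, unless P = NP. The energy function attains it. For zero inertia, the margin for remaining in $\mathcal P$ can be approximated with exponent $1/3$, up to a logarithm.

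We have not determined the best exponent for the confined margin, or extended Theorem 3 to positive inertia. It also remains open whether Theorem 2 holds for uniform grids that are planar or have bounded degree.

## VII. Appendix

### A. Proof of Lemma 3

By shift invariance, take $z_0=0$.

(a) Put $s_j=\sin z_j$ and $\bar w=A^{-1}\sum_{j=1}^Ns_j$. Expanding the argument of $Y_{uv}$ gives
$$
w_{uv}-\bar w=(s_u-s_v)/A+O(N^2/A^2).
$$
In particular, $\operatorname{Re}F>0$. Also $F(0)=M$ by definition.

Let $Q(s)$ be the sum of $(s_u-s_v)^2$ over unordered edges. The linear terms cancel between $(u,v)$ and $(v,u)$, so
$$
\operatorname{Re}(Fe^{-\mathrm i\bar w})=M-\frac{Q(s)}{A^2}+O\Bigl(\frac{MN^2}{A^3}\Bigr),\qquad \operatorname{Im}(Fe^{-\mathrm i\bar w})=O\Bigl(\frac{MN^2}{A^2}\Bigr).
$$
The imaginary part changes the modulus by $O(MN^4/A^4)$. For large $C_0$ it follows that
$$
\bigl|\,|F|-M+Q(s)/A^2\bigr|\le A^{-2}.
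$$
The convex function $Q$ attains its maximum over $[-1,1]^N$ at a sign vector, where it equals four times the cut size. This gives both bounds on $|F|$.

(b) Write $Y_j,w_j$ for the quantities belonging to gate $j$. Consider the box
$$
|\theta_j-w_j|\le2/B\ \text{ for all gates},\qquad |\theta_o-\phi|\le\pi/6,
$$
with the tail buses interpolating linearly between $0$ and $\theta_o$. The tail line angles then equal $\theta_o/10\in[-\pi/3,\pi/3]$, and the partial derivatives of $U$ at the nine interior tail buses vanish. On this box,
$$
\Bigl|\sum_je^{\mathrm i\theta_j}+Tbe^{\mathrm iz_{N+1}}-TZ\Bigr|\le\frac{2TM}B=\frac12,\qquad T|Z|\ge8,\qquad |Y_j|\ge1 .
$$
At a gate,
$$
\partial U/\partial\theta_j=B|Y_j|\sin(\theta_j-w_j)+\sin(\theta_j-\theta_o).
$$
At the output, $\partial U/\partial\theta_o$ differs from $T|Z|\sin(\theta_o-\phi)$ by at most $3/2$. Since $B\sin(2/B)>1$ and $8\sin(\pi/6)>3/2$, the outward derivative is positive on every face. Thus a minimizer over the box is interior, and it is a critical point of $U$.

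On the box, the Hessian of $U$ evaluated at any core vector $x$ is at least
$$
\sum_j\bigl[(B/2-1)x_j^2-2|x_jx_o|\bigr]+6x_o^2+\tfrac12\sum_{e\in\text{tail}}(Ex)_e^2,
$$
where $x$ is zero on the ports. Use $2|x_jx_o|\le TMx_j^2+x_o^2/(TM)$ for each of the $TM$ gates. Each interior tail coordinate has square at most $10\sum_{e\in\text{tail}}(Ex)_e^2$. The expression is therefore at least $\|x\|_2^2/200$.

The minimizer $\Theta$ is thus unique, and $\Theta(0,0)=0$. It is $C^1$ along admissible paths by the implicit function theorem. Differentiating $\nabla_\theta U(\Theta,z)=0$ gives $\|\dot\Theta\|_2\le200q\|\dot z\|_\infty$. $\square$

### B. Proof of Lemma 4

**One mode.** For $m\ddot u+\dot u+\lambda u=0$, let $g_\lambda$ and $h_\lambda$ have initial data $(u,m\dot u)=(0,1)$ and $(1,0)$, respectively. For $m=0$, both mean $e^{-\lambda t}$. With $\nu=\lambda/(1+m\lambda)$, we claim that
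$$
|g_\lambda(t)|\le\frac{3e^{-\nu t/3}}{\sqrt{1+m\lambda}},\qquad |h_\lambda(t)-e^{-\lambda t}|\le6m\lambda. \tag{10}
$$
This is clear for $m=0$. For $m>0$, put
$$
W=m^2\dot u^2+mu\dot u+(\tfrac12+m\lambda)u^2,\qquad W_0=m^2\dot u^2+(1+m\lambda)u^2 .
$$
Then $W_0/6\le W\le3W_0/2$ and $\dot W=-m\dot u^2-\lambda u^2\le-\nu W_0$. This proves the first bound. The second follows from the first and the identity
$$
h_\lambda-e^{-\lambda t}=m\lambda g_\lambda-m\lambda^2g_\lambda*e^{-\lambda t}.
$$

**The gain $\Gamma_2$.** In (2), $Ex$ is the time convolution of $w$ with $\mathcal K_t=Eg_\Lambda(t)E^T$. By (10),
$$
\|\mathcal K_t\|_2\le3\sqrt{1+m\lambda_{\max}}\,\max_\nu\nu e^{-\nu t/3}.
$$
The maximum is at most $\min(\nu_{\max},3/t)$. For $t\ge3/\nu_{\min}$ it is at most $\nu_{\min}e^{-\nu_{\min}t/3}$. Integrate, and use $\nu_{\max}/\nu_{\min}\le\lambda_{\max}/\lambda_{\min}$.

**The mesh spectrum.** On functions that do not depend on the copy index, the eigenvalues are $r\lambda(\omega)$. Here $\omega\in(2\pi/L)\mathbb Z_L^2$, represented in $[-\pi,\pi]^2$, and
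$$
\lambda(\omega)=4-2\cos\omega_1-2\cos\omega_2\asymp|\omega|^2 .
$$
On the orthogonal complement the eigenvalue is $4r$. This gives the stated bound on $\Gamma_2$, as well as
$$
R\le\frac1{4r}+\frac1{r^2L^2}\sum_{\omega\ne0}\frac1{\lambda(\omega)}\le\frac{C\log L}r .
$$

**The gain $\Gamma_\infty$.** We integrate the largest absolute row sum of $\mathcal K_t$. The orthogonal complement contributes at most $16r|g_{4r}(t)|\le Cre^{-ct}$. The rest contributes $r$ times the row sum of a $2\times2$ block convolution on $\mathbb Z_L^2$, with symbols
$$
\chi(\omega)=(e^{\mathrm i\omega_i}-1)(e^{-\mathrm i\omega_j}-1)\,g_{r\lambda(\omega)}(t),\qquad i,j\in\{1,2\}.
$$
We have $\partial_\lambda g=-g*g$ and $\partial_\lambda^2g=2g*g*g$. Also $\nu\ge c|\omega|^2$ at the eigenvalue $r\lambda(\omega)$. Thus (10) gives
$$
|\chi|\le C|\omega|^2e^{-c|\omega|^2t},\qquad |\nabla^2\chi|\le Cr^2(1+|\omega|^2t)^2e^{-c|\omega|^2t}.
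$$
Put $\tau=1+t$. The $L^2([-\pi,\pi]^2)$ norms of these two functions are at most $C\tau^{-3/2}$ and $Cr^2\tau^{-1/2}$. As in the Carlson–Beurling inequality, Cauchy–Schwarz and Parseval give
$$
\sum_{x\in\mathbb Z^2}|\hat\chi(x)|\le C\Bigl(\sum_x(\tau+|x|^2)^{-2}\Bigr)^{1/2}\bigl(\tau\|\chi\|_{L^2}+\|\nabla^2\chi\|_{L^2}\bigr)\le\frac{Cr^2}\tau .
$$
The kernel on $\mathbb Z_L^2$ is the periodization of $\hat\chi$, so it obeys the same bound. Times $t\le L^3$ therefore contribute $Cr^3\log L$.

For $t\ge L^3$, the row sum is at most $\sqrt{2r^2L^2}\,\|\mathcal K_t\|_2\le Cr^2Le^{-ct/L^2}$. These times contribute at most $Cr^2$. $\square$

### C. Proof of Lemma 5

The core obeys
$$
m\ddot\theta+\dot\theta+\eta\nabla_\theta U(\theta,z)=\eta f,
$$
where $f$ collects the port errors and the core injections. Hence $\|f\|_2\le\|f\|_1\le q\cdot q^{-4}/2+2q\cdot q^{-60}\le q^{-3}$.

Use $\eta t$ as the time variable. This replaces $\eta$ by $1$ and $m$ by $m\eta\le\bar m$, which we again call $m$. In the new time, $\|\dot z\|_\infty\le q^{-3}$ and $\|\dot\Theta\|_2\le Cq^{-2}$.

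Put $x=\theta-\Theta$, $v=\dot\theta$, and $D=U(\theta,z)-U(\Theta,z)$. The second and third derivatives of $U$ have norm $O(q)$. As long as $\|x\|_2\le q^{-3/2}$, the Hessian is at least $I/400$ on the segment from $\Theta$ to $\theta$. Therefore
$$
x^T\nabla_\theta U(\theta,z)\ge D\ge\|x\|_2^2/800,\qquad \dot D=v^T\nabla_\theta U(\theta,z)+O(q^{-2}\|x\|_2).
$$
Let $s=1/(2+2\bar m)$ and
$$
W=\tfrac m2\|v\|_2^2+D+s\bigl(mx^Tv+\tfrac12\|x\|_2^2\bigr).
$$
Completing the square gives $D\le W\le C(\|v\|_2^2+D)$. Differentiation gives
$$
\dot W\le-(1-sm)\|v\|_2^2-sD+Cq^{-2}(\|v\|_2+\|x\|_2)\le-cW+Cq^{-4}.
$$
Since $W(0)=0$, we get $\|x\|_2\le Cq^{-2}$. For large $q$ this is below $q^{-3/2}$, so by continuity the estimate holds for all time. $\square$

### D. Proof of Lemma 6

In this proof, $E$, $\Lambda$ and the gains refer to the mesh. Lemma 4 and (6) give $\Gamma_\infty\le q^{37}$ and $\Gamma_2\le Cq^{19/3}$.

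The function $\hat\delta$ solves (2) with $w=\sin y^*+\psi(E\hat\delta)$. While $\|E\hat\delta\|_\infty\le2q^{37}\gamma$, we have
$$
\|w\|_\infty\le\gamma+(2q^{37}\gamma)^3/6\le3\gamma/2 .
$$
This improves the assumed bound, so by continuity it holds for all time. The velocity $v=\dot{\hat\delta}$ satisfies $m\dot v+v=E^T(\sin y^*-\sin E\hat\delta)$. The right-hand side is at most $4r(\gamma+2q^{37}\gamma)\le q^{-10}$ in every coordinate. This proves (7).

On the mesh, $\xi=\delta-\hat\delta$ satisfies
$$
m\ddot\xi+\dot\xi+\Lambda\xi=E^T\bigl[\psi(E\hat\delta+E\xi)-\psi(E\hat\delta)\bigr]+J .
$$
Here $J$ is the inflow from the core lines minus its equilibrium value. Whatever the core does, $\|J\|_1\le2\eta q$.

Let $\bar\xi$ and $\bar J$ be the means over the mesh. Then $m\ddot{\bar\xi}+\dot{\bar\xi}=\bar J$, which gives the second bound in (8). Moreover, $J-\bar J\mathbf 1=E^T(E\Lambda^\dagger J)$, so $\xi-\bar\xi\mathbf 1$ solves an equation of the form (2).

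Suppose that $\|\xi-\bar\xi\mathbf 1\|_\infty\le q^{-4}$ up to some time, and let $X$ be the supremum of $\|E\xi\|_2$ up to that time. All arguments of $\psi$ above are then at most $3q^{-4}$ in size, where $|\psi'|\le5q^{-8}$. By (3),
$$
X\le\Gamma_2\bigl(5q^{-8}X+2\eta q\sqrt R\bigr).
$$
Since $5q^{-8}\Gamma_2\le1/2$, a second use of (3) gives
$$
\|\xi-\bar\xi\mathbf 1\|_\infty\le4\eta q\,\Gamma_2R\le Cq\frac\eta{\sqrt r}\log^2L\le Cq^{-13/3}.
$$
This again improves the assumed bound, which proves (8). $\square$

### E. Proof of Theorem 1

**No large cut.** Let $\delta^*\in\Delta(q^{-60})$. By Lemma 3(a), $|F|\ge b+A^{-2}$ everywhere. Thus
$$
\phi(z)=\operatorname{Arg}F+\operatorname{Arg}(Z/F)
$$
is smooth, lies in $(-\pi,\pi)$, and makes $(z,\phi(z))$ admissible for every $z$.

Let $z_j(t)$ be $\bar\xi(t)$ plus the value of $\hat\delta(t)$ at the first bus of port $j$. By (7) and (8), $\|\dot z\|_\infty\le q^{-9}$. Every bus of port $j$ is within $2q^{-22}+Cq^{-13/3}\le q^{-4}/2$ of $z_j$. So Lemma 5 applies.

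By (7) and Lemma 1, the line angles of $\hat\delta$ converge to those of $\delta^*$ on the mesh. In the full grid, any two port buses are joined by a path of at most $3q$ lines. Hence
$$
\limsup_{t\to\infty}|z_j(t)-z_0(t)|\le3q^{-59}.
$$
Apply Lemma 3(b) along the segment from $z_0\mathbf 1$ to $z$, and then Lemma 5. Eventually all core and port angles are within $Cq^{-2}$ of $z_0$. The mesh line angles are small by (7) and (8). The trajectory therefore eventually stays in $\mathcal P$, and Lemma 1 proves part 1.

**A small disturbance that moves the ports around a loop.** Fix any $\sigma\in\{\pm1\}^N$. Put $K=q^6$ and, for $i=1,\dots,4$,
$$
\omega_i=pK^i,\qquad \mu_i=4r\sin^2(\pi\omega_i/L).
$$
Then $\mu_{i+1}/\mu_i\ge K^2/4$. Define vectors indexed by the ports:
$$
c^{(1)}=-c^{(3)}=(0,\dots,0,2\pi),\qquad c^{(2)}=-c^{(4)}=\tfrac\pi2(0,\sigma_1,\dots,\sigma_N,0).
$$
Set $\delta^*=0$ on the core. At a mesh bus with first coordinate $x$, set
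$$
\delta^*=-\frac1p\sum_{i=1}^4\sum_{j,l=0}^{p-1}c_j^{(i)}\cos\Bigl(2\pi(\omega_i+l)\Bigl(\frac xL-\frac jp\Bigr)\Bigr). \tag{11}
$$
At port $j'$, summation over $l$ shows that the $i$th term equals $-c^{(i)}_{j'}$. Thus $\delta^*$ vanishes on every port. All wave numbers are at most $2q^{25}$, and $\sum_i\|c^{(i)}\|_1\le Cq$. Hence $\delta^*\in\Delta(\gamma)$ with $\gamma=q^{27}/L\le q^{-60}$.

The linearized isolated mesh has solution $\delta^{\rm lin}=\delta^*-h_\Lambda(t)\delta^*$. Each cosine in the $i$th term of (11) is an eigenvector of $\Lambda$. Its eigenvalue satisfies
$$
\mu_i\le\lambda\le(1+1/K)^2\mu_i\le Cq^{62}/L^2 .
$$
By (10), $|h_\lambda(t)-e^{-\mu_it}|\le6m\lambda+(\lambda/\mu_i-1)\le C/K$ for all $t$. At the ports, $\delta^{\rm lin}$ is therefore within $Cq^{-5}$ of
$$
z^\circ(t)=\alpha(t)c^{(2)}+\beta(t)c^{(1)},\qquad \alpha=e^{-\mu_2t}-e^{-\mu_4t},\qquad \beta=e^{-\mu_1t}-e^{-\mu_3t}.
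$$
The difference $\hat\delta-\delta^{\rm lin}$ has mean zero and solves (2) with $w=\psi(E\hat\delta)-\psi(y^*)$. The mesh has diameter $O(L)$, so (7) gives
$$
\|\hat\delta-\delta^{\rm lin}\|_\infty\le CLq^{37}(q^{37}\gamma)^3=Cq^{229}/L^2\le Cq^{-11}.
$$
By (8), the true port angles stay within $q^{-4}/2$ of $z=z^\circ+\bar\xi\mathbf 1$. Also $z(0)=0$ and $\|\dot z\|_\infty\le C\mu_4+2q/L^2\le q^{-9}$.

Put $t_i=(\mu_i\mu_{i+1})^{-1/2}$, so that $t_3<t_2<t_1$. For $t\le t_i$ we have $1-e^{-\mu_it}\le2/K$. For $t\ge t_i$ we have $e^{-\mu_{i+1}t}\le2/K$. Consequently $(\alpha,\beta)\in[0,1]^2$ runs close to the four sides of the unit square:

| Time | $[0,t_3]$ | $[t_3,t_2]$ | $[t_2,t_1]$ | $[t_1,\infty)$ |
|---|---|---|---|---|
| Bound | $\beta\le2/K$ | $\alpha\ge1-4/K$ | $\beta\ge1-4/K$ | $\alpha\le2/K$ |

At time $t_2$, ports $0$ and $N+1$ differ by more than $3\pi/2$. They are joined by three lines, through a gate and the output. One of these lines has angle greater than $\pi/2$ in size, which proves part 3.

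**A large cut.** Now let $\sigma$ cut at least $k$ edges. Along our path,
$$
Z=F(\alpha c^{(2)})+be^{2\pi\mathrm i\beta}.
$$
The first term is $M$-Lipschitz in $\alpha$, and $4M/K\le A^{-2}/2$. Lemma 3(a) gives the following bounds.

- On the first and third intervals, $\operatorname{Re}Z\ge b\cos(8\pi/K)\ge1/2$.
- On the second, $\operatorname{Re}(Ze^{-2\pi\mathrm i\beta})\ge b-|F|\ge A^{-2}/2$.
- On the fourth, $\operatorname{Re}Z\ge M-b-2M/K\ge A^{-2}$.

Let $\phi(t)$ be the continuous argument of $Z$ with $\phi(0)=0$. It satisfies $|\phi|<\pi/2$ on the first interval, $|\phi-2\pi\beta|<\pi/2$ on the second, and $|\phi-2\pi|<\pi/2$ afterwards. The path $(z,\phi)$ is therefore admissible. Since $Z\to M+b$, we have $\phi\to2\pi$.

By Lemmas 3(b) and 5, every tail line angle eventually lies in $[1/2,3/4]$. Its equilibrium value is zero. Convergence fails, even modulo $2\pi$, which proves part 2. $\square$

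### F. Proof of Theorem 3

**Lower bound.** The nonzero Laplacian eigenvalues lie in $[n^{-2},n]$, so Lemma 4 gives $\Gamma_2\le C\log\ell$. For $\delta^*\in\Delta(\gamma)$ we have $\|u\|_\infty\le G\gamma$ and $\|u\|_2\le\gamma\sqrt\ell$. Put $\rho=\gamma(G^2\sqrt\ell)^{1/3}$, so that $G\gamma\le\rho$.

The difference $y-u$ is the line response of (2) to $\psi(y)-\psi(y^*)$. The running supremum $X$ of $\|y-u\|_2$ thus satisfies
$$
X\le C\log\ell\,(X^3+\rho^3).
$$
If $\rho\le c/\sqrt{\log\ell}$, continuity gives $X\le\rho$ for all time. Then $\|y\|_\infty\le2\rho<\pi/2$.

**A scalar inequality.** Write $a=\pi/2$. Define an even function $\Phi$ by
$$
\Phi(v)=\begin{cases}-v^6/36,&0\le v\le1,\\ -(a-v)v^3/6-(a-v)^2/40,&1<v\le a,\\ (v-a)(39v/40-1),&v>a.\end{cases}
$$
We claim that, for all $|y|\le a$ and all real $v$,
$$
\Psi:=(y-v)(\sin y-v)-(y-v)^2/40\ \ge\ \Phi(v). \tag{12}
$$
By symmetry, take $v\ge0$. There are four cases.

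- If $y\le v\le a$, then $\Psi=(v-y)[\frac{39}{40}(v-y)+\psi(y)]\ge0$. Here we use $\psi(y)\ge0$ for $y\ge0$, and $|\psi(y)|\le|y|/2$ otherwise.
- If $v<y$ and $v\le1$, concavity gives $\sin y-\sin v\ge\frac{1-\sin1}{a-1}(y-v)\ge\frac{11}{40}(y-v)$. Hence $\Psi\ge(y-v)^2/4-(y-v)\psi(v)\ge-\psi(v)^2\ge\Phi(v)$.
- If $1<v<y$, use $\sin y\ge\sin v$, $y-v\le a-v$, and $\psi(v)\le v^3/6$.
- If $v>a$, then $\Psi=(v-y)[\frac{39}{40}v-(\sin y-y/40)]\ge\Phi(v)$.

Direct integration gives
$$
\int_0^\infty\frac{\Phi(v)}{v^5}\,dv\ \ge\ -\frac1{72}-\Bigl(\frac{a-1-\ln a}6+\frac{(a-1)^3}{120}\Bigr)+\Bigl(\frac{39}{240a^2}-\frac1{12a^3}\Bigr).
$$
The right-hand side exceeds $-0.014-0.022+0.044>0$. Treating large and bounded $|v|$ separately, we obtain
$$
\int_0^1\frac{\Phi(sv)}{s^5}\,ds=v^4\int_0^{|v|}\frac{\Phi(s)}{s^5}\,ds\ \ge\ cv^4-Cv^2. \tag{13}
$$

**Upper bound.** Let $0<\gamma<\gamma_{\mathcal P}$. Choose $\delta^*\in\Delta(\gamma)$, a line $e$ and a time $t_0>0$ with $|u_e(t_0)|\ge G\gamma/2$. Let $\langle\cdot\rangle$ denote summation over lines followed by averaging over $[0,2t_0]$.

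For $0<s\le1$, let $y$ be the nonlinear response to $s\delta^*$. It satisfies $\|y\|_\infty\le a$. Let $x$ be the difference between the nonlinear and linear bus angles. Then
$$
Ex=y-su,\qquad \dot x=-E^T\bigl(\sin y-su+\psi(sy^*)\bigr),\qquad x(0)=0 .
$$
Multiplying by $x^T$ and integrating yields
$$
\bigl\langle(y-su)\bigl(\sin y-su+\psi(sy^*)\bigr)\bigr\rangle\le0 .
$$
Now $|(y-su)\psi(sy^*)|\le(y-su)^2/40+10\psi(sy^*)^2$, so (12) gives $\langle\Phi(su)\rangle\le\ell(s\gamma)^6$. Integrate against $s^{-5}ds$. By (13) and $\langle u^2\rangle\le\gamma^2\ell$,
$$
\langle u^4\rangle\le C\gamma^2\ell. \tag{14}
$$

It remains to pass from this average to time $t_0$. The function $u_e$ is entire and is bounded by $2\gamma\sqrt\ell$ on $\operatorname{Re}t\ge0$. By Cauchy's estimates, its Taylor polynomial at $t_0$ of some degree $d=O(\log\ell)$ approximates it within $\gamma$ on $I=[t_0/2,3t_0/2]$.

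Markov's inequality states that $\max_I|f'|\le2d^2|I|^{-1}\max_I|f|$ for polynomials of degree at most $d$. Hence $|f|$ is at least half its maximum on a fraction $c/d^2$ of $I$. Applying this to the Taylor polynomial and using (14) gives
$$
(G\gamma)^4\le Cd^2(\gamma^2\ell+\gamma^4)\le C\gamma^2\ell\log^2\ell .
$$
This proves the upper bound in (9).

**Computation.** For a fixed time and line, maximizing $u_e(t)$ over $\Delta(1)$ is a linear program. On this set, $\|\dot u\|_\infty\le n\sqrt\ell$ and $\|u(t)-y^*\|_\infty\le\sqrt\ell\,e^{-t/n^2}$. Polynomially many such programs, with coefficients computed to inverse polynomial accuracy, therefore give a number $G'\in[G,2G]$.

Output the left-hand side of (9) with $G'$ in place of $G$, rounded down within a factor of two. Since $\gamma_{\mathcal P}\le\pi/2$, the upper bound in (9) implies
$$
\gamma_{\mathcal P}\le C\bigl(\sqrt\ell\,\log\ell/G^2\bigr)^{1/3}.
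$$
The ratio of this bound to the output is at most $C\ell^{1/3}(\log\ell)^{5/6}$. $\square$
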